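# A Note on the Frequency Polygon with Cross-Validated Weights: A Sharp Overfitting Threshold

Claude

*Autonomous unpublished manuscript*

*We let least squares cross-validation choose all the weights of a generalized midpoint or edge frequency polygon, subject only to non negativity, symmetry and unit sum. The density has a bounded, continuous and square integrable second derivative, the bin width satisfies $n^{-1}\le b=o(n^{-1/5})$, and the number $r$ of weights satisfies $n^{-1/10}/b\le r\le n^2$. We prove that the selected polygon asymptotically attains the error of the optimal Epanechnikov estimator if and only if $bn^{2/5}\to\infty$. When $bn^{2/5}\to0$, its integrated square error is equivalent in probability to $\{5\nu\int f^2/[n^2b\log(1/(bn^{2/5}))]\}^{1/2}$, where $\nu$ is an explicit constant. The selected weights then concentrate on a sparse random set of bins, under a normal envelope. Requiring the weights to be unimodal removes the threshold. The results hold for both simple and linear binning.*

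**Keywords** Cross-validation; Edge frequency polygon; Linear binning; Midpoint frequency polygon; Overfitting; Unimodal weights.

**Mathematics Subject Classification** Primary 62G07; Secondary 62G20.

## 1. Introduction

A generalized frequency polygon estimates a density $f$ by interpolating weighted sums of $r$ neighboring binned values. Odd values of $r$ give the midpoint polygons of Scott (1985). Even values give the edge polygons of Jones et al. (1998) and Dong and Zheng (2001). Deng et al. (2014) treat both families, under simple and linear binning. For $r\le7$ they search all non negative symmetric weights for those with the least asymptotic mean integrated square error (AMISE). They also show that uniform weights have the least variance among unimodal weights, and that unimodality cannot be omitted from this statement.

In this article we ask what happens when the search over the weights is guided by the data. Take narrow bins and a large $r$, and minimize the cross-validation criterion of Rudemo (1982) and Bowman (1984) over all weights. The polygon is linear in its weights, so this is a convex quadratic program. It chooses the shape and the width of the smoothing window together, and it always returns a probability density.

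The existing theory does not tell us whether the program works. Hall (1983) and Stone (1984) prove that cross-validation is asymptotically optimal for the bandwidth of a fixed kernel. Lerasle et al. (2016) select from a finite family of general kernels, with a remainder depending on the logarithm of its size. They also find a phase transition, which concerns the size of the penalty. Rigollet and Tsybakov (2007) form convex combinations of estimators by sample splitting, with a remainder of order (number of estimators)$/n$. This exceeds $n^{-4/5}$ in order once $r$ is much larger than $n^{1/5}$. The closest work is that of Dalelane (2005), who proves an oracle inequality for cross-validation over kernels with a monotone Fourier transform. Her estimates need not be non negative, and her class does not contain general non negative weights. To our knowledge, neither the point at which cross-validation of the weights breaks down nor the size of the resulting error has been found before.

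We find both, under the smoothness and design conditions (C1) and (C2) of Sec. 2. In Sec. 3, we show that cross-validation recovers the Epanechnikov weights, and their error, when $b$ is of larger order than $n^{-2/5}$, and that it is not asymptotically optimal otherwise. Below this threshold we obtain the exact first order error and the limiting shape of the weights. We then show that unimodality of the weights restores optimality throughout the range of bin widths considered. In Sec. 4, the exact constants are used to compare the midpoint and edge polygons and the two binning rules. Proofs are in the Appendix.

## 2. Frequency Polygons with Cross-Validated Weights

Let $X_1,\dots,X_n$ be a random sample from $f$, and write $R(g)=\int g^2$ and $\Lambda(x)=(1-|x|)_+$. Let $\phi=I_{(-1/2,1/2]}$ for simple binning and $\phi=\Lambda$ for linear binning. The binned value at the bin center $tb$ is $n_t=\sum_i\phi(X_i/b-t)$.

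We index the weights by the lags $j\in J=\{-(r-1)/2,\dots,(r-1)/2\}$. Let $W$ be the set of all $w=(w_j)_{j\in J}$ with $w_j=w_{-j}\ge0$ and $\sum_j w_j=1$. Let $W^u$ consist of the members of $W$ that are non increasing in $|j|$. These are the classes given by assumption (A1), and by (A1) and (A2), of Deng et al. (2014).

The polygon $\hat f_w$ joins the points $(kb,(nb)^{-1}\sum_jw_jn_{k+j})$, $k\in\mathbb Z$, by straight lines. Its vertices lie above bin centers when $r$ is odd and above bin edges when $r$ is even. Equivalently,

$$\hat f_w(x)=\frac1n\sum_{i=1}^nL_w(x,X_i),\qquad L_w=\sum_{j\in J}w_jL_j,\qquad L_j(x,y)=\frac1b\sum_{k\in\mathbb Z}\Lambda\Big(\frac xb-k\Big)\phi\Big(\frac yb-k-j\Big).\tag{1}$$

Define

$$\mathrm{ISE}(w)=\int(\hat f_w-f)^2,\qquad \mathrm{CV}(w)=\int\hat f_w^2-\frac2{n(n-1)}\sum_{i\ne l}L_w(X_i,X_l).$$

Let $\hat w$ and $\hat w^u$ minimize CV over $W$ and $W^u$, respectively. We use the following conditions throughout.

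(C1) $f$ is twice continuously differentiable, and $f''$ is bounded and square integrable.

(C2) $b=b_n$ and $r=r_n$ are non random, $n^{-1}\le b=o(n^{-1/5})$, and $n^{-1/10}/b\le r\le n^2$.

Under (C1), $f$ and $f'$ are also bounded and square integrable. Condition (C2) allows, for example, a fixed total window length $rb$.

The optimal bandwidth for the kernel of Epanechnikov (1969) and the resulting AMISE are

$$h_0=\Big\{\frac{15}{nR(f'')}\Big\}^{1/5},\qquad M_0=\frac3{4nh_0}.$$

Let $w^*\in W^u$ be the weights proportional to $\{1-(jb/h_0)^2\}_+$. The first proposition shows that $M_0$ is the right benchmark, even for weights chosen with knowledge of both $f$ and the sample.

**Proposition 2.1.** *Under (C1) and (C2), $\min_{w\in W}\mathrm{ISE}(w)/M_0$ and $\mathrm{ISE}(w^*)/M_0$ tend to 1 in probability.*

## 3. The Selected Weights

### 3.1. The Threshold

Put $\gamma=\gamma_n=bn^{2/5}$.

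**Proposition 3.1.** *Suppose that (C1) and (C2) hold.*

*(i) If $\gamma\to\infty$, then $\mathrm{ISE}(\hat w)/M_0\to1$ and $\sum_j|\hat w_j-w_j^*|\to0$ in probability.*

*(ii) If $\gamma$ stays in a compact subset of $(0,\infty)$, then $\mathrm{ISE}(\hat w)/M_0=O_P(1)$, and there is an $\varepsilon>0$ such that $P\{\mathrm{ISE}(\hat w)>(1+\varepsilon)M_0\}\to1$.*

*(iii) If $\gamma\to0$, then $\mathrm{ISE}(\hat w)/M_0\to\infty$ in probability.*

*Consequently, $\mathrm{ISE}(\hat w)/\min_{w\in W}\mathrm{ISE}(w)\to1$ in probability if and only if $bn^{2/5}\to\infty$.*

**Remark 3.1** (Location of the threshold). The threshold does not depend on $r$. Heuristically, the bias keeps the weights inside a window of width $h_0$. This leaves about $h_0/b$ free weights, each of which costs about $1/n$ to estimate. The total cost is comparable with $M_0$ when $b$ is of order $h_0^2$. At that order we show that efficiency is lost, but we do not identify a limit for the ratio.

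### 3.2. The Weights Below the Threshold

Let $m_0=2/3$ for simple binning and $m_0=1/2$ for linear binning, and define

$$\nu=\frac12\Big\{m_0+\sum_t(\Lambda*\phi)(t)^2\Big\},\tag{2}$$

where $t$ runs over $\mathbb Z$ for odd $r$ and over $\mathbb Z+1/2$ for even $r$. For $\gamma<1$, put

$$M_1=\Big\{\frac{5\nu R(f)}{n^2b\log(1/\gamma)}\Big\}^{1/2},\qquad h_1=\Big\{\frac{4M_1}{5R(f'')}\Big\}^{1/4}.$$

**Proposition 3.2.** *Suppose that (C1) and (C2) hold and that $\gamma\to0$. Then, in probability,*

*(i) $\mathrm{ISE}(\hat w)/M_1\to1$;*

*(ii) $\sum_{jb\le xh_1}\hat w_j\to\Phi(x)$ for every $x$, where $\Phi$ is the standard normal distribution function;*

*(iii) the total weight outside a certain random set of $O_P(\{\log(1/\gamma)/b\}^{1/2})$ lags tends to 0. This number of lags is $o_P(h_1/b)$.*

**Remark 3.2** (Features of the overfitted polygon). The error $M_1$ depends on $f$ only through $R(f)$, so the curvature of $f$ has no first order effect on it. For $b=n^{-s}$ with $2/5<s\le1$, it has exact order $n^{s/2-1}(\log n)^{-1/2}$. Thus narrower bins make the selected polygon worse, although by Proposition 2.1 they do not harm the best polygon. The limiting shape of the weights also changes, from a parabola above the threshold to a normal curve below it. By (iii), the normal curve is only the envelope of a sparse comb.

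### 3.3. The Unimodal Weights

**Proposition 3.3.** *Under (C1) and (C2), with no condition on $\gamma$, $\mathrm{ISE}(\hat w^u)/M_0\to1$ and $\sum_j|\hat w^u_j-w^*_j|\to0$ in probability.*

**Remark 3.3** (The role of unimodality). By Proposition 2.1, unimodality makes no first order difference to the best attainable error. It does decide whether cross-validation attains that error with narrow bins. It adds only linear constraints to the quadratic program, and we recommend imposing it.

## 4. Comparison of the Four Polygons

The function $\Lambda*\phi$ is the quadratic B-spline under simple binning and the cubic B-spline under linear binning. Its nonzero values at the integers are $(1,6,1)/8$ and $(1,4,1)/6$, respectively. At the half integers they are $(1,1)/2$ and $(1,23,23,1)/48$. Substitution in (2) gives Table 1.

**Table 1.** The constants in Proposition 3.2

| Binning rule | Polygon | $\nu$ | $(5\nu)^{1/2}$ |
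|---|---|---|---|
| simple | midpoint | 121/192 | 1.775 |
| simple | edge | 7/12 | 1.708 |
| linear | midpoint | 1/2 | 1.581 |
| linear | edge | 553/1152 | 1.549 |

Above the threshold, the four polygons have the same first order error. Below it they differ, and the parity of $r$ matters even though $r\to\infty$. At a common bin width, the limiting error of the midpoint polygon exceeds that of the edge polygon by 3.9% under simple binning and by 2.1% under linear binning. Linear binning lowers the limiting error by 10.9% for the midpoint polygon and by 9.3% for the edge polygon. These comparisons are asymptotic, and we make no claim about small samples.

## Appendix

Conditions (C1) and (C2) are assumed throughout. We put $h=n^{-1/5}$, and $C,c$ denote positive constants. "Whp" means with probability tending to 1, and $\sim_P$ means that a ratio tends to 1 in probability. Norms and inner products without a subscript are those of $L^2(\mathbb R)$ or $\ell^2$. The empirical and true distributions are $P_n$ and $P$, and $X,X'$ are independent draws from $f$.

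For a bounded kernel $H$, let

$$\tilde H(x,y)=H(x,y)-EH(x,X)-EH(X,y)+EH(X,X'),\qquad U(H)=\frac{1}{n(n-1)}\sum_{i\ne l}\tilde H(X_i,X_l).$$

Each $L_j$ is non negative, integrates to 1 in either argument, and vanishes for $|y-x-jb|>2b$. Also $\sum_jL_j\le1/b$. Define

$$\eta_j=\tfrac12U(L_j+L_{-j}),\qquad\sigma^2=\frac{\nu R(f)}{n^2b},\qquad\zeta_j=\eta_j/\sigma.$$

Then $U(L_w)=\langle w,\eta\rangle$ for $w\in W$, and $\sigma\asymp\gamma^{-1/2}h^4$.

**Lemma A.1.** *Suppose that $|H|\le A$, and that $E|H(x,X)|\le A'$ and $E|H(X,x)|\le A'$ for all $x$. For $k\le n$ and $u\ge1$, with probability at least $1-6e^{-u}$,*

$$\Big|\sum_{i\ne l\le k}\tilde H(X_i,X_l)\Big|\le Cu^2\{n(AA')^{1/2}+A\}.$$

*Proof.* We may take $H$ symmetric and $A'\le A$. We use the inequality of Giné et al. (2000), in the form given by Lerasle et al. (2016, Proposition 2.2). With the stated probability, it bounds the sum by an absolute constant times

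$$n\|\tilde H\|_2u^{1/2}+n\|\tilde H\|_{\rm op}u+n^{1/2}\sup_x\|\tilde H(x,\cdot)\|_2u^{3/2}+\|\tilde H\|_\infty u^2,$$

where the norms refer to $P$. The two $L^2$ norms are at most $4(AA')^{1/2}$. Schur's test gives $\|\tilde H\|_{\rm op}\le4A'$. □

Taking $A=1/b$ and $A'=\|f\|_\infty$ gives

$$P(|\zeta_j|>Cu^2)\le6e^{-u}\quad(u\ge1),\qquad\text{and so}\qquad\max_{j}|\zeta_j|\le C\log^2n\ \text{ whp}.\tag{3}$$

We next introduce a quadratic form that approximates the ISE. Let $a=(a_{-1},a_0,a_1)=(1,4,1)/6$. Let $m=a$ for simple binning and $m=a*a$ for linear binning, so that $m_0$ is as in Sec. 3.2. Put $V(w)=\langle w,m*w\rangle$. The Fourier transform of $m$ lies in $[1/9,1]$, so $\|w\|^2/9\le V(w)\le\|w\|^2$ for every real vector $w$. For non negative $w$ we also have $V(w)\ge m_0\|w\|^2$.

Let $\rho(x)=\|f'(\cdot+x)-f'\|^2/R(f'')$. This function is even, continuous, positive for $x\ne0$, and has a positive limit at infinity. Moreover $\rho(x)\sim x^2$ as $x\to0$. Hence $\rho(x)\asymp\min(x^2,1)$. Define

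$$\rho_j=\rho(jb),\qquad\mu(w)=\sum_jw_j\rho_j,\qquad\beta=R(f'')/4,\qquad Q(w)=\frac{V(w)}{nb}+\beta\mu(w)^2,$$

and let $I_0=\{j\in J:|jb|\le h_0\}$.

**Lemma A.2.** *Uniformly in $w\in W$,*

$$Q(w)\ge M_0+Q(w-w^*)+o(h^4),$$

*with equality, up to $o(h^4)$, for $w$ supported on $I_0$. In particular $Q(w)\ge ch^4$.*

*Proof.* Since $b=o(h_0)$, we have $\mu(w^*)\sim h_0^2/5$ and, uniformly in $j$,

$$(m*w^*)_j/(nb)=M_0\{1-(jb/h_0)^2\}_++o(h^4).$$

As $\beta h_0^4/5=M_0$, it follows that

$$\tfrac12\partial_jQ(w^*)=M_0\big[\{1-(jb/h_0)^2\}_++(1+o(1))\rho_j/h_0^2+o(1)\big].$$

This equals $M_0+o(h^4)$ on $I_0$ and is at least $M_0+o(h^4)$ elsewhere. Now use $Q(w^*)=\frac12\langle w^*,\nabla Q(w^*)\rangle$ and

$$Q(w)=Q(w^*)+\langle\nabla Q(w^*),w-w^*\rangle+Q(w-w^*).\qquad\square$$

Call $w$ *local* if $w_j=0$ whenever $|jb|>n^{-1/10}$. Let $\Psi(w)=\mathrm{CV}(w)+R(f)+2(P_n-P)f$, which has the same minimizers as CV.

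**Lemma A.3.** *There is a sequence $\epsilon_n\to0$ such that whp, for all $w\in W$,*

$$(1-\epsilon_n)Q(w)\le\mathrm{ISE}(w)\le CQ(w),\qquad\Psi(w)\ge(1-\epsilon_n)Q(w)-2\langle w,\eta\rangle,$$

*and, for all local $w\in W$,*

$$\mathrm{ISE}(w)\le(1+\epsilon_n)Q(w),\qquad\Psi(w)\le(1+\epsilon_n)Q(w)-2\langle w,\eta\rangle.$$

*Proof.* Let $T_j$ be the integral operator with kernel $L_j$. Put

$$B_j=\tfrac12(T_j+T_{-j})f-f,\qquad B_w=\sum_jw_jB_j=E\hat f_w-f,\qquad S_w=\hat f_w-E\hat f_w.$$

Expanding the square and applying Hoeffding's decomposition give

$$\mathrm{ISE}(w)=\|B_w\|^2+2\langle S_w,B_w\rangle+\|S_w\|^2,\qquad\Psi(w)=\mathrm{ISE}(w)-2\langle w,\eta\rangle-2(P_n-P)B_w.$$

All the bounds below are uniform in $w$.

*The bias.* Define $T_0$ by (1), whether or not $0\in J$. It reproduces linear functions and has range $2b$, and $T_jf=T_0\{f(\cdot+jb)\}$. By Taylor's formula, $B_j$ differs from

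$$\Delta_j=\tfrac12\{f(\cdot+jb)+f(\cdot-jb)\}-f$$

by $O(b^2)$ in both $L^2$ and $L^\infty$. In both norms $\Delta_j=O(\rho_j)$, and $\|\Delta_j\|\le\beta^{1/2}(jb)^2$. Integration by parts gives $\langle\Delta_j,f''\rangle=\rho_jR(f'')/2$. Hence, using the Cauchy–Schwarz inequality for the lower bound,

$$\beta^{1/2}\mu(w)-Cb^2\le\|B_w\|\le C\mu(w)+Cb^2.$$

For local $w$, the upper bound improves to $(1+o(1))\beta^{1/2}\mu(w)+Cb^2$. By Lemma A.2, $b^2=o(Q(w)^{1/2})$.

*The linear terms.* We have $\langle S_w,B_w\rangle=\sum_{j,j'}w_jw_{j'}(P_n-P)T_{j'}^*B_j$, and

$$\|T_{j'}^*B_j\|_\infty\le\|B_j\|_\infty\le C(\rho_j+b^2).$$

Apply Hoeffding's inequality with a union bound over $j,j'$. Whp, both $|\langle S_w,B_w\rangle|$ and $|(P_n-P)B_w|$ are then at most

$$C\{\mu(w)+b^2\}(n^{-1}\log n)^{1/2}=o(Q(w)).$$

*The variance.* Let $v=a*w*w$, a symmetric probability vector on $\mathbb Z$. Put

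$$N_d(y,y')=b^{-1}\sum_t\phi(y/b-t)\phi(y'/b-t-d),\qquad N=\sum_dv_dN_d,$$

where $t$ runs over the indices of the bin centers. Then $\int L_w(x,y)L_w(x,y')\,dx=N(y,y')$. Each $N_d$ is non negative and integrates to 1 in either argument, and $\sum_dN_d\le1/b$. Therefore

$$\|S_w\|^2=\frac1{n^2}\sum_iN(X_i,X_i)+O(n^{-1})+\frac{n-1}n\sum_dv_dU(N_d).\tag{4}$$

For simple binning, $bN(y,y)=v_0=V(w)$. For linear binning, $bN(y,y)=v_0-2s(1-s)(v_0-v_1)$, where $s\in[0,1)$ is the position of $y$ between adjacent bin centers. The sample mean of $s(1-s)$ tends to $1/6$ in probability. Also $V(w)=(2v_0+v_1)/3$ and $0\le v_1\le v_0\le\|w\|^2$. In both cases the first term of (4) is $(1+o_P(1))V(w)/(nb)$.

It remains to bound the last sum in (4). Let $\delta=n^{-1/40}$ and $D=\lfloor\delta/b\rfloor$. Markov's inequality gives $\sum_{|d|>D}v_d\le C\mu(w)/\delta^2$. Lemma A.1 gives $\max_{|d|\le r}|U(N_d)|\le Cn^{-1/2}\log^2n$ whp. So the terms with $|d|>D$ contribute at most $C\mu(w)n^{-9/20}\log^2n=o(Q(w))$.

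The remaining terms sum to

$$\frac1{2\pi}\int_{-\pi}^\pi\hat v(t)\Pi(t)\,dt,\qquad\Pi(t)=U\Big(\sum_{|d|\le D}\cos(dt)N_d\Big),$$

where $\hat v\ge0$ is the Fourier transform of $v$. This is at most $v_0\|\Pi\|_\infty$ in absolute value. For each $t$, Lemma A.1 applies to $\Pi(t)$ with $A=1/b$ and $A'=C\delta/b$. By Bernstein's inequality for trigonometric polynomials, $\|\Pi\|_\infty$ is at most twice the maximum of $|\Pi|$ over a fixed grid of $O(D)$ points. Hence whp $\|\Pi\|_\infty\le C\delta^{1/2}\log^2n/(nb)$, and these terms are also $o(Q(w))$. □

**Proof of Proposition 2.1.** Apply Lemmas A.2 and A.3, noting that $w^*$ is local. □

The next lemma is a law of large numbers for the upper tail of the $\zeta_j$. For standard normal $Z$, let $G_p(z)=E(Z-z)_+^p$. Recall that

$$G_p(z)\sim p!\,(2\pi)^{-1/2}z^{-p-1}e^{-z^2/2}\qquad(z\to\infty).$$

**Lemma A.4.** *Let $I\subset\{j\in J:|jb|\le n^{-1/10}\}$ be symmetric. Let $c_j\in[0,\log^4n]$ and $z_j\in[0,\log^3n]$ be even in $j$. All of these are non random.*

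*(a) If $p\in\{1,2\}$ and $\bar T=\sum_Ic_jG_p(z_j)\ge n^{1/10}$, then $\sum_Ic_j(\zeta_j-z_j)_+^p\sim_P\bar T$. The same holds with $-\zeta_j$ in place of $\zeta_j$.*

*(b) If $\min_Iz_j\to\infty$ and $\sum_IG_2(z_j)\ge n^{1/10}$, then for $d=1,2$,*

$$\sum_{j,\,j+d\in I}(\zeta_j-z_j)_+(\zeta_{j+d}-z_{j+d})_+=o_P\Big(\sum_IG_2(z_j)\Big).$$

*Proof.* By (3), the lags $|j|<5$ contribute at most a power of $\log n$. Since $\zeta_j=\zeta_{-j}$, it suffices to consider lags with $5\le j\le n^{-1/10}/b$.

*Step 1: covariances.* We have $b\{L_j(bx,by)+L_{-j}(by,bx)\}=\kappa(x,y-j)$, where

$$\kappa(x,y)=\sum_{k\in\mathbb Z}\Lambda(x-k)\phi(y-k)+\sum_t\phi(x-t)\Lambda(y-t)$$

and $t$ is as in (2). The function $\kappa$ is bounded, vanishes for $|y-x|>2$, and satisfies $\kappa(x+1,y+1)=\kappa(x,y)$. Expanding the square gives $\int_0^1\!\int\kappa^2\,dy\,dx=4\nu$. Put

$$\chi_d=\frac1{4\nu}\int_0^1\!\!\int\kappa(x,y)\kappa(x,y-d)\,dy\,dx.$$

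This sequence is positive definite, with $\chi_0=1$ and $\chi_d=0$ for $|d|\ge5$. For $d\ne0$ we have $\chi_d<1$, because $\kappa$ differs from its translates in $y$.

Write $\eta_j=2\{n(n-1)\}^{-1}\sum_{l<i}H_j(X_i,X_l)$. Here $H_j$ is the doubly centered version of

$$\{\kappa(x/b,y/b-j)+\kappa(y/b,x/b-j)\}/(4b).$$

The two summands have disjoint supports. In computing $EH_jH_{j'}$, the centering contributes $O(1)$. Replacing $f(y)$ by $f(x)$ on these supports changes $bEH_jH_{j'}$ by $O(n^{-1/10})$. Replacing the resulting periodic factor of $f(x)^2$ by its mean changes it by $O(b)$. Hence $2bEH_jH_{j'}=\nu R(f)\chi_{j-j'}+O(n^{-1/10})$, that is,

$$\mathrm{Cov}(\zeta_j,\zeta_{j'})=\chi_{j-j'}+O(n^{-1/10}).\tag{5}$$

*Step 2: a martingale with small increments.* As in Hall (1984), write $\zeta_j=\sum_i\xi_{ij}$ with martingale differences

$$\xi_{ij}=\frac2{\sigma n(n-1)}\sum_{l<i}H_j(X_i,X_l).$$

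The factor in front is of order $b^{1/2}/n$. Let $E_{i-1}$ denote expectation given the past, and let $p_i=2(i-1)/\{n(n-1)\}$, so that $\sum_ip_i=1$. Put $e_n=n^{-1/11}$. We claim that whp, for all $i,j,j'$,

$$\sup_{X_i}|\xi_{ij}|\le e_n,\qquad|E_{i-1}\xi_{ij}\xi_{ij'}-p_i\chi_{j-j'}|\le e_n/n.\tag{6}$$

The probability that some cell $(kb,kb+b]$ contains more than $q$ observations is at most $n(nb\|f\|_\infty)^q/q!$. This tends to 0 for $q=\lceil nb\log n\rceil$. Thus whp $\sup_x\sum_l|H_j(x,X_l)|\le Cn\log n$ for all $j$, and so $|\xi_{ij}|\le Cb^{1/2}\log n$. This gives the first bound.

For the second bound, let $F(y,y')=EH_j(X,y)H_{j'}(X,y')$. Then

$$E_{i-1}\xi_{ij}\xi_{ij'}=\frac4{\sigma^2n^2(n-1)^2}\sum_{l,l'<i}F(X_l,X_{l'}).$$

The kernel $F$ is doubly centered and satisfies Lemma A.1 with $A=C/b$ and $A'=C$. So whp, simultaneously for all $i,j,j'$, the terms with $l\ne l'$ contribute $O(n^{-1}b^{1/2}\log^2n)$. By Hoeffding's inequality, the terms with $l=l'$ contribute $p_i\mathrm{Cov}(\zeta_j,\zeta_{j'})+O(n^{-3/2}\log^{1/2}n)$. Together with (5), this proves the claim.

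For given $i$, the validity of (6) depends only on $X_1,\dots,X_{i-1}$. When it fails, replace $(\xi_{ij})_j$ by $p_i^{1/2}$ times a finite moving average of new independent random signs, with covariance sequence $\chi$. Such a moving average exists by the Fejér–Riesz theorem. The modified martingale differences are always bounded by $e_n$ and always satisfy the second bound in (6). Their sums equal the $\zeta_j$, for all $j$, whp. For the rest of this proof, $\xi_{ij}$ and $\zeta_j$ denote the modified variables.

*Step 3: Laplace transforms.* Let $s,s'$ be complex with $|s|,|s'|\le n^{1/40}$. Put $Y_i=s\xi_{ij}+s'\xi_{ij'}$ and $\Gamma(s,s')=s^2+2\chi_{j-j'}ss'+s'^2$. Since $n^{3/40}e_n\le n^{-1/70}$, Taylor's formula and (6) give

$$E_{i-1}e^{Y_i}=e^{p_i\Gamma(s,s')/2}+O(n^{-1-1/70}).$$

Let $\Gamma_0=\Gamma(\Re s,\Re s')$, so that $\Gamma_0\ge0$ and $\Re\Gamma\le\Gamma_0$. Iterating the last display for the real parts gives

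$$E\big|e^{Y_1+\dots+Y_i}\big|\le Ce^{(p_1+\dots+p_i)\Gamma_0/2}.$$

Now telescope the sequence $E\exp\{\sum_{l\le i}Y_l+\sum_{l>i}p_l\Gamma/2\}$, $0\le i\le n$. Each increment is at most $Cn^{-1-1/70}e^{\Gamma_0/2}$ in modulus. Thus

$$\big|Ee^{s\zeta_j+s'\zeta_{j'}}-e^{\Gamma(s,s')/2}\big|\le Cn^{-1/70}e^{\Gamma_0/2}.\tag{7}$$

*Step 4: inversion.* For $p=1,2$ and $0\le z\le\log^3n$ we use the absolutely convergent formula

$$(y-z)_+^p=\frac{p!}{2\pi i}\int_{\Re s=z+1}e^{s(y-z)}s^{-p-1}\,ds.$$

Apply (7) where the imaginary parts are at most $n^{1/41}$ in size. Elsewhere, bound the transforms by their values at the real parts, and use $\int_{|t|>n^{1/41}}t^{-2}dt=2n^{-1/41}$. Since $(z+1)^2/2-z(z+1)=(1-z^2)/2$, we obtain

$$E(\zeta_j-z_j)_+^p=G_p(z_j)+O(n^{-1/70}e^{-z_j^2/2}).$$

In the same way, for $|j-j'|\ge5$,

$$E(\zeta_j-z_j)_+^p(\zeta_{j'}-z_{j'})_+^p=G_p(z_j)G_p(z_{j'})+O(n^{-1/70}e^{-(z_j^2+z_{j'}^2)/2}).$$

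The relative errors tend to 0 uniformly, because $G_p(z)\ge c(1+z)^{-3}e^{-z^2/2}$.

For pairs with $|j-j'|<5$, we use $y_+^{2p}\le Ce^{(z+1)y}$ and (7) to get $E(\zeta_j-z_j)_+^{2p}\le Ce^{-z_j^2/2}$. The sum in (a), taken over $j\ge5$, therefore has mean $(1+o(1))\bar T/2$ and variance $o(\bar T^2)+O(\bar T\log^{13}n)$. Chebyshev's inequality proves (a). The argument for $-\zeta_j$ is identical.

For (b), let $z=\min(z_j,z_{j+d})$ and $Y=(\zeta_j+\zeta_{j+d})/2$. The summand is at most $(Y-z)_+^2\le Ce^{z(Y-z)}$. By (7), its mean is at most $Ce^{-(3-\chi_d)z^2/4}$. This is $o(G_2(z))$ because $\chi_d<1$. Markov's inequality proves (b). □

We record two elementary facts. First, CV is quadratic and $\hat w$ minimizes it over a convex set. Hence

$$\|\hat f_w-\hat f_{\hat w}\|^2\le\Psi(w)-\Psi(\hat w),\qquad w\in W,\tag{8}$$

and the same holds for $\hat w^u$ and $W^u$. Second, if $w\in W$ and $w'$ has at most $k$ nonzero entries, then

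$$\sum_j|w_j-w_j'|\le2k^{1/2}\|w-w'\|+\Big|1-\sum_jw_j'\Big|.\tag{9}$$

**Proof of Proposition 3.2.** Put $\alpha=m_0/(nb)$. For $z>0$, let $\theta=\sigma/z$ and $\omega=\{\theta/(2\beta)\}^{1/4}$. Choose $z$ to solve

$$\frac\sigma\alpha\,\frac{(2\pi)^{1/2}\omega}b\,G_1(z)=1.\tag{10}$$

The left side decreases from $\infty$ to 0 and is of order $\gamma^{-5/8}z^{-1/4}G_1(z)$. Hence

$$z^2\sim\tfrac54\log(1/\gamma),\qquad\tfrac52\theta\sim M_1,\qquad\omega\sim h_1.$$

Also $h=o(\omega)$ and $\omega\le Cn^{-1/8}$. Define

$$z_j=z+\frac{\rho_j}{2\omega^2z},\qquad\tilde w_j=\frac\sigma\alpha(\zeta_j-z_j)_+,\qquad\lambda=\sigma z.$$

Since $\sigma z_j=\lambda+\beta\omega^2\rho_j$, we have

$$\eta_j\le\lambda+\beta\omega^2\rho_j+\alpha\tilde w_j,\quad\text{with equality whenever }\tilde w_j>0.\tag{11}$$

Let $I=\{j\in J:z_j\le\log^3n\}$. On $I$ we have $\rho_j\le\omega^2\log^4n$, and so $|jb|\le n^{-1/10}$. By (3), whp $\tilde w$ vanishes outside $I$.

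From the integral defining $G_p$, the ratio $G_p(z+y/z)/G_p(z)$ is at most $e^{-y}$ for $y\ge0$. It tends to $e^{-y}$ uniformly for bounded $y$. Since $b=o(\omega)$, dominated convergence of Riemann sums gives

$$\sum_IG_p(z_j)\sim\frac{(2\pi)^{1/2}\omega}bG_p(z),\qquad\sum_I\rho_jG_1(z_j)\sim\omega^2\sum_IG_1(z_j).$$

Likewise, for $x>0$, the lags with $|jb|\le x\omega$ carry a limiting fraction $2\Phi(x)-1$ of $\sum_IG_1(z_j)$.

By (10), $\sum_IG_1(z_j)\sim\alpha/\sigma\asymp b^{-1/2}$, and $b^{-1/2}\ge n^{1/5}$. Also $G_2(z)/G_1(z)\sim2/z$. Lemma A.4(a) therefore applies, with $c_j=1$, $c_j=\rho_j/\omega^2$ or $c_j$ an indicator, and gives

$$\sum_j\tilde w_j\sim_P1,\qquad\mu(\tilde w)\sim_P\omega^2,\qquad\alpha\|\tilde w\|^2\sim_P2\theta,\qquad\sum_{|jb|\le x\omega}\tilde w_j\sim_P2\Phi(x)-1.\tag{12}$$

Lemma A.4(b) gives $V(\tilde w)\sim_Pm_0\|\tilde w\|^2$.

Let $w^\circ=\tilde w/\sum_j\tilde w_j$, which whp is a local member of $W$. As $\beta\omega^4=\theta/2$, we have $Q(w^\circ)\sim_P5\theta/2$. The equality in (11) gives

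$$\langle w^\circ,\eta\rangle=\lambda+\beta\omega^2\mu(w^\circ)+\alpha\langle w^\circ,\tilde w\rangle=\lambda+\tfrac52\theta+o_P(\theta).$$

By Lemma A.3,

$$\mathrm{ISE}(w^\circ)\sim_P\tfrac52\theta,\qquad\Psi(w^\circ)\le-2\lambda-\tfrac52\theta+o_P(\theta).\tag{13}$$

For the matching lower bound, put $k_n=1-\epsilon_n$. Use Lemma A.3, the bound $Q(w)\ge\alpha\|w\|^2+\beta\mu(w)^2$ and (11), and complete the squares. Whp, for every $w\in W$,

$$\begin{aligned}\Psi(w)&\ge k_n\alpha\|w\|^2+k_n\beta\mu(w)^2-2\lambda-2\alpha\langle w,\tilde w\rangle-2\beta\omega^2\mu(w)\\&\ge-2\lambda-\frac{\alpha\|\tilde w\|^2+\beta\omega^4}{k_n}+k_n\alpha\|w-\tilde w/k_n\|^2.\end{aligned}$$

The fraction is $5\theta/2+o_P(\theta)$ by (12). Take $w=\hat w$ and compare with (13), using $\Psi(\hat w)\le\Psi(w^\circ)$. We find that

$$\Psi(w^\circ)-\Psi(\hat w)=o_P(\theta),\qquad\|\hat w-\tilde w/k_n\|^2=o_P(\theta/\alpha).$$

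The first relation, with (8) and (13), proves (i).

Whp, the number of nonzero $\tilde w_j$ is at most $z\sum_I(\zeta_j-z_j+1/z)_+$. The computation leading to (12), with $z_j-1/z$ in place of $z_j$, shows that this is $O_P(z\alpha/\sigma)=O_P(\alpha/\theta)$. By (9), $\sum_j|\hat w_j-\tilde w_j|\to0$ in probability. Part (ii) now follows from (12) and symmetry. Part (iii) follows because $\alpha/\theta\asymp zb^{-1/2}$ and

$$\frac{zb^{-1/2}}{\omega/b}=z\gamma^{1/2}\frac h\omega\to0.\qquad\square$$

**Proof of Proposition 3.1.** For $\delta>0$, let $\Sigma_\delta=\sum_j(|\zeta_j|-\delta\rho_j/h^2)_+^2$. For any real vector $y$,

$$|\langle y,\eta\rangle|\le\sigma\|y\|\Sigma_\delta^{1/2}+\sigma\delta h^{-2}\sum_j|y_j|\rho_j.\tag{14}$$

By (3),

$$E\Sigma_1\le C\sum_j(1+\rho_j/h^2)^{-5}\le C(h/b+rh^{10})\le Ch/b.$$

For $w\in W$ we have $\|w\|^2\le2nbQ(w)$ and $\beta\mu(w)^2\le Q(w)$. So (14) gives

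$$\sup_{w\in W}\frac{|\langle w,\eta\rangle|}{Q(w)^{1/2}}=O_P(\gamma^{-1/2}h^2).\tag{15}$$

(i) By (15) and Lemma A.2, $\langle w,\eta\rangle=o_P(Q(w))$ uniformly in $w\in W$. Lemma A.3 then gives

$$(1-o_P(1))Q(\hat w)\le\Psi(\hat w)\le\Psi(w^*)\le(1+o_P(1))M_0.$$

By Lemma A.2, both $\Psi(w^*)-\Psi(\hat w)$ and $Q(\hat w-w^*)$ are $o_P(h^4)$. The first of these, with (8) and Proposition 2.1, gives $\mathrm{ISE}(\hat w)\sim_PM_0$. The second gives $\|\hat w-w^*\|^2=o_P(b/h)$, and (9) completes the proof of (i).

(ii) Here $\sigma\asymp h^4$ and $h/b\asymp n^{1/5}$. By (15), Lemma A.3 and $\Psi(\hat w)\le\Psi(w^*)$,

$$(1-\epsilon_n)Q(\hat w)\le O_P(h^2)Q(\hat w)^{1/2}+O_P(h^4).$$

Hence $Q(\hat w)$ and $\mathrm{ISE}(\hat w)$ are $O_P(h^4)$.

Let $w'\in W$ be proportional to $(\zeta_j)_+$ on $I_0$ and zero elsewhere. Lemma A.4(a) with $z_j=0$ gives

$$\langle w',\eta\rangle\sim_P(\pi/2)^{1/2}\sigma,\qquad\|w'\|^2\sim_P\pi/|I_0|.$$

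Thus $Q(w'-w^*)\le Ch^4$ whp. Lemma A.1 with $A=C/h$ gives $\langle w^*,\eta\rangle=o_P(h^4)$. For fixed $\tau\in(0,1)$, Lemmas A.2 and A.3 now show that whp

$$\Psi(\hat w)\le\Psi\{(1-\tau)w^*+\tau w'\}\le M_0-2\tau\sigma+C\tau^2h^4+o(h^4).$$

Fix $\tau$ so small that the right side is eventually at most $M_0-\tau\sigma$. The same two lemmas give $\Psi(\hat w)\ge M_0-o(h^4)-2\langle\hat w,\eta\rangle$ whp. Hence whp

$$\langle\hat w-w^*,\eta\rangle\ge\tau\sigma/3.\tag{16}$$

For fixed $\delta$, apply Lemma A.4(a) to $\pm\zeta_j$ on the set where $\delta\rho_j/h^2\le\log^3n$, and use (3) off that set. This gives $\Sigma_\delta\le C_\delta h/b$ whp.

Now suppose that $\mathrm{ISE}(\hat w)\le(1+\varepsilon)M_0$ with $0<\varepsilon\le1$. Outside an event of vanishing probability, Lemmas A.2 and A.3 then give $\|\hat w-w^*\|^2\le C\varepsilon b/h$ and $\mu(\hat w)\le Ch^2$. By (14),

$$\langle\hat w-w^*,\eta\rangle\le C\sigma\{(C_\delta\varepsilon)^{1/2}+\delta\},$$

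where $C$ does not depend on $\delta$ or $\varepsilon$. This contradicts (16) if first $\delta$ and then $\varepsilon$ is chosen small enough.

(iii) This follows from Proposition 3.2, since $M_1/M_0\asymp\{\gamma\log(1/\gamma)\}^{-1/2}$.

Finally, if $\gamma$ does not tend to infinity, then (ii) or (iii) applies along a subsequence. With Proposition 2.1, this proves the last assertion. □

**Proof of Proposition 3.3.** We decompose the weights additively, as Dalelane (2005) does in the Fourier domain. Each $w\in W^u$ is a convex combination $\sum_k\pi_ku^{(k)}$, where $u^{(k)}$ is uniform on the $k$ central lags. Since $L_{u^{(k)}}\le1/(kb)$, Lemma A.1 shows that whp

$$|\langle u^{(k)},\eta\rangle|\le\frac{C\log^2n}{n(kb)^{1/2}}\qquad\text{for all }k.$$

Let $\bar\pi_i=\sum_{2^i\le k<2^{i+1}}\pi_k$. Then

$$\|w\|^2=\sum_{k,k'}\frac{\pi_k\pi_{k'}}{\max(k,k')}\ge\sum_i\bar\pi_i^22^{-i-1}.$$

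There are $O(\log n)$ values of $i$, so the Cauchy–Schwarz inequality gives $\sum_k\pi_kk^{-1/2}\le C\|w\|\log^{1/2}n$. Hence whp, uniformly in $w\in W^u$,

$$|\langle w,\eta\rangle|\le C\{Q(w)/n\}^{1/2}\log^{5/2}n=o(Q(w)).$$

Since $W^u$ is convex and contains $w^*$, the argument for Proposition 3.1(i) applies with $W^u$ in place of $W$. □
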